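# Monotonicity Projections Can Slow Down the Q-Learning Algorithm, and Random Rounding Repairs Them

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the Q-factors of a Markov decision problem are monotone in the state, one can follow each Q-learning update with a projection that restores monotonicity. In this paper, we determine how the worst-case iteration count of this approach grows with the state space. With $n$ ordered states sampled uniformly, the max-norm projected algorithm of Kunnumkal and Topaloglu needs $\Theta(n^2)$ iterations to reach a fixed small accuracy under the best nonincreasing step size schedule. Without the projection, $O(n\log n)$ iterations suffice. On the grid $\{1,\dots,n\}^d$ the order is $n^{d+1}$, and the same holds for the leveling projection used in monotone approximate dynamic programming. The cause is a bias that the projection creates from skewed noise. We then show that randomly rounding each update before projecting it removes the difficulty. The rounded algorithm applies to every partial order. Under a coverage condition, its iteration count on chains and grids does not depend on $n$ at all.

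---

The Q-learning algorithm changes one entry of a table per sample, so its running time grows with the size of the table. In many queueing, storage and replacement problems, the entries are known to increase with the state. A projection onto the monotone tables then lets one sample change many entries, and it is natural to expect faster learning.

In this paper, we examine that expectation. A rough calculation shows what can go wrong. Suppose that the current approximation rises by $1/n$ from each state to the next. If one entry moves by $\delta\gg1/n$, then the projection drags on the order of $n\delta$ entries with it. The total displacement is quadratic in the step, so rare large steps outweigh frequent small ones even when their mean is zero. Avoiding this effect calls for step sizes below $1/n$, and such steps need about $n^2$ iterations to move the table. If all steps had the same length, the distortion would disappear. Our results make both observations rigorous.

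Two papers are closest to ours. Kunnumkal and Topaloglu [2010] follow each update with a closed form max-norm projection. They prove almost sure convergence on totally ordered states and report large empirical gains. They also point out that, when the Q-factors are strictly increasing, any gain has to appear in the finite-time behavior. Jiang and Powell [2015] prove almost sure convergence on partially ordered states for a leveling projection, which goes back to Papadaki and Powell [2002] and Topaloglu and Powell [2003]. Neither paper gives a rate, and we know of no earlier finite-time upper or lower bound for either algorithm.

For the unprojected algorithm, finite-time bounds that are nearly linear in the number of states are well known; see Wainwright [2019] and Chen et al. [2021] for two methods of analysis. Kotłowski, Koolen, and Malek [2016] show that gradient descent with Euclidean projections has linear regret in adversarial isotonic regression. There the projection fails to help, whereas here it does harm, even with independent samples. Other approaches reduce the dependence on the state space by replacing the table. State aggregation, as in Tsitsiklis and Van Roy [1996], requires a partition to be chosen. The tournament method of Xie and Jiang [2021] enumerates a max-norm cover of the function class. Its sample bound involves the logarithm of the size of this cover, which is at least of order $n^{d-1}$ for monotone functions on a grid. Our bounds have worse exponents in the accuracy than theirs.

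We borrow several tools. The lower bound is guided by the relation between Hammersley's process and longest monotone subsequences; see Aldous and Diaconis [1995] and Bollobás and Winkler [1988]. Random rounding is a standard device in low precision computation; see Gupta et al. [2015]. One of our potential functions smooths the formula of Rockafellar and Uryasev [2000] for conditional value at risk. We pass from time averages to the last iterate by the usual argument for attractive particle systems in Liggett [1985].

The paper contains three results. 1) We give a problem on $\{1,\dots,n\}^d$ on which both projected algorithms need order $n^{d+1}$ iterations under every deterministic nonincreasing step size schedule. 2) We prove a matching upper bound for every problem with monotone Q-factors. 3) We give a rounded variant with a finite-time bound on every partial order. On the problem from the first result, its iteration count is independent of $n$.

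Section 1 establishes the first two results, Section 2 establishes the third, and Section 3 discusses their scope.

## 1 The Projected Q-Learning Algorithm

Consider a finite state set $\mathcal S$ with a partial order $\preceq$, a finite action set $\mathcal A$, transition probabilities $P_{js}(a)$ and a discount factor $\lambda\in[0,1)$. We scale the costs so that $0\le g(j,a,s)\le1-\lambda$. Let $\mathcal X=\mathcal S\times\mathcal A$, with $(i,a)\preceq(j,b)$ when $i\preceq j$ and $a=b$. The Q-factors $\tilde Q:\mathcal X\to[0,1]$ are the fixed point of
$$[\Gamma Q](j,a)=\sum_sP_{js}(a)\Big\{g(j,a,s)+\lambda\min_bQ(s,b)\Big\}.$$
We write $\mathcal V$ for the set of nondecreasing functions from $\mathcal X$ to $[0,1]$, $\|\cdot\|$ for the max norm and $\mathbf 1(\cdot)$ for the indicator function. For $Q\in\mathcal V$, $x\in\mathcal X$ and $M\in[0,1]$, define $\Pi(Q,x,M)\in\mathcal V$ by
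$$\Pi(Q,x,M)(x')=\begin{cases}M&\text{if }x'=x\\ \max\{Q(x'),M\}&\text{if }x'\succ x\\ \min\{Q(x'),M\}&\text{if }x'\prec x\\ Q(x')&\text{otherwise.}\end{cases}\tag{1}$$

**Algorithm 1**

(1) Start from $Q_1\in\mathcal V$ and repeat the following steps for $k=1,2,\dots$.

(2) Observe a pair $X_k=(J_k,A_k)$ and a next state $S_k$. With a step size $\alpha_k\in[0,1]$, compute
$$\eta_k=g(J_k,A_k,S_k)+\lambda\min_bQ_k(S_k,b),\qquad z_k=Q_k(X_k)+\alpha_k[\eta_k-Q_k(X_k)].$$

(3) Let $\bar z_k$ be the point of $[\max_{x\prec X_k}Q_k(x),\ \min_{x\succ X_k}Q_k(x)]$ nearest to $z_k$, where $\max\emptyset=0$ and $\min\emptyset=1$. Set $M_k=(z_k+\bar z_k)/2$ under the *max-norm rule* and $M_k=z_k$ under the *leveling rule*.

(4) Set $Q_{k+1}=\Pi(Q_k,X_k,M_k)$.

On totally ordered states, the max-norm rule gives Algorithm 3 of Kunnumkal and Topaloglu [2010]. The leveling rule uses the projection of Jiang and Powell [2015]. Under either rule,
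$$M_k\text{ lies between }z_k\text{ and }[Q_k(X_k)+z_k]/2.\tag{2}$$

Let $\mathcal F_k$ be the history before iteration $k$. The step size may depend on $\mathcal F_k$ and $X_k$. Two assumptions are in force throughout.

(A1) We have $\tilde Q\in\mathcal V$.

(A2) Given $\mathcal F_k$, the pair $X_k$ has a fixed distribution $\mu>0$. Given $\mathcal F_k$ and $X_k$, the state $S_k$ has distribution $P_{J_k\cdot}(A_k)$.

We do not assume that $\Gamma$ preserves monotonicity. In the rest of this section, $\mathcal S=\{1,\dots,n\}^d$ carries the componentwise order, $\mu$ is uniform, and $|j|$ is the sum of the components of $j$.

Our lower bound uses the following *test problem*, with parameter $p\in(0,1/4]$ and $\mathcal A=\{0,1\}$. Call a state a failure state if its first component exceeds $n/2$. From every state and under both actions, the next state is uniform over the failure states with probability $2p$, and is uniform over the other states otherwise. With $r(j)=|j|/(dn)$, the costs are
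$$\frac{g(j,0,s)}{1-\lambda}=\begin{cases}1&\text{if }s\text{ is a failure state}\\ p\,r(j)&\text{otherwise,}\end{cases}\qquad\quad\frac{g(j,1,s)}{1-\lambda}=p\,[3+r(j)].$$
Action 1 is thus overpriced insurance against a rare failure. Each Q-factor equals the expected immediate cost plus a common constant. Hence $\tilde Q$ is strictly increasing, $\tilde Q\le4p$, and action 0 is the only optimal action in every state.

The first proposition shows that Algorithm 1 produces estimates of order at least $p^{1/(d+1)}$, although the true values are of order $p$.

**Proposition 1** *There is a constant $c>0$, depending only on $d$, with the following property. Apply Algorithm 1 with either rule to the test problem with $n\ge48$. Put $y=c\,p^{1/(d+1)}$, and let $E_k$ be the event that $Q_k(j,0)\ge(1-\lambda)y/8$ for at least $(n/8)^d$ states $j$.*

(1) *Suppose that the step sizes are deterministic and nonincreasing and that $Q_1(\cdot,0)\ge(1-\lambda)y$. Then $\mathbb P\{E_k\}\ge p/2^{d+1}$ for all $k\le c\,n^{d+1}$. If also $\alpha_1\le4y$, then this probability is at least $9/10$.*

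(2) *Let $1/n\le\alpha\le y$. Suppose that iteration $k$ is immediately preceded by $\lceil\alpha^{-(d+1)}\rceil$ iterations whose step sizes, possibly random, lie in $[\alpha,2\alpha]$. Then $\mathbb P\{E_k\}\ge9/10$ for every $Q_1$, including $Q_1=\tilde Q$.*

To interpret this result, fix $p$ so small that $(1-\lambda)y/8\ge5p$. On $E_k$, the error is at least $p$ on a fraction $8^{-d}$ of the states. By Part 1, even the expected average error stays above a constant for $c\,n^{d+1}$ iterations, however the schedule is tuned to the problem. Moreover, if $Q_1(\cdot,1)\le4p$, then $Q_k(\cdot,1)\le4p$ for all $k$ by induction. On $E_k$, the greedy action is then wrong in all of these states.

Part 2 covers the common choice in which $1/\alpha_k$ is the number of visits to $X_k$ so far. Let $n\to\infty$ with $k/(n^d\log n)\to\infty$ and $k\le n^{d+1}/10$. By the Chernoff bound, with probability $1-o(1)$ all visit counts stay between $0.8k/|\mathcal X|$ and $1.2k/|\mathcal X|$ during the last $k/10$ iterations. On this event, clipping those step sizes to $[\alpha,2\alpha]$ with $\alpha=|\mathcal X|/(1.2k)$ changes nothing. Since $1/n\le\alpha\le y$ and $\alpha^{-(d+1)}\le k/20$, we get $\mathbb P\{E_k\}\ge9/10-o(1)$ from every initial point.

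The exponent $d+1$ is exact, as the second proposition shows.

**Proposition 2** *Consider any problem on $\{1,\dots,n\}^d$ that satisfies* (A1). *Let $\epsilon\in(0,1)$ and $\sigma=(1-\lambda)\epsilon/8$. Run Algorithm 1 with either rule and the constant step size*
$$\alpha=\frac{\sigma^2}{dn\log(d/\sigma)+\log(2|\mathcal X|)}.$$
*Then $\mathbb E\|Q_k-\tilde Q\|\le\epsilon$ whenever $k\ge1+|\mathcal X|\log(16/\epsilon)/[(1-\lambda)\alpha]$. Without the projection, the same statement holds with the term $dn\log(d/\sigma)$ deleted.*

For fixed $d$, $\lambda$, $\mathcal A$ and small $\epsilon$, the worst-case iteration count is therefore $\Theta(n^{d+1})$ with the projection and $O(n^d\log n)$ without it. The next two subsections prove Proposition 1, and the third proves Proposition 2.

### 1.1 Preliminary Results

We first fix the constants. Let $K=17d$, $c_1=e^2(2e)^d$, $c_2=4Kc_1$ and $c_3=2\cdot3^d(4e^{K/2}+1)$. Choose a power of two $m_0\ge2^{12}$ such that
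$$\sum_mc_3m^de^{-\sqrt m}\le\frac1{20},\qquad\sum_m\frac1{\sqrt m}\le\frac1{16},\tag{3}$$
where the sums run over the powers of two $m\ge m_0$. We take
$$c=\min\{(16c_1)^{-(d+1)},\ (80dm_0c_2)^{-1}\}.$$

Let $\xi_k$ indicate that $A_k=0$ and $S_k$ is a failure state. The pairs $(J_k,\xi_k)$ are independent and identically distributed, and $\xi_k$ is a Bernoulli variable with mean $p$, independent of $J_k$. Put
$$w_k(j)=\min\{Q_k(j,0)/(1-\lambda),\ y\}.$$
This function is nonnegative and nondecreasing. Its evolution has two properties.

(P1) For each $j$, either $w_{k+1}(j)\ge w_k(j)$, or else $j\preceq J_k$ and $w_{k+1}(j)\ge w_k(J_k)-y\alpha_k$.

(P2) If $\xi_k=1$, then $w_{k+1}(j)\ge\min\{y,\ w_k(J_k)+\alpha_k/4\}$ for all $j\succeq J_k$.

For (P1), an entry that decreases lies at or below $X_k$ and takes the value $M_k$. Since $\eta_k\ge0$, (2) gives $M_k\ge(1-\alpha_k)Q_k(X_k)$. For (P2), we have $\eta_k\ge1-\lambda$. If $w_k(J_k)=y$, then $M_k\ge(1-\lambda)y$. Otherwise, (2) and $y\le1/2$ give $M_k/(1-\lambda)\ge w_k(J_k)+\alpha_k/4$.

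Property (P1) lets us *trace* a state backward in time. At each earlier iteration $k$, the trace stays where it is if the first alternative holds. Otherwise it jumps to $J_k$, possibly its current position, and records a *loss* of $y\alpha_k$. The value of $w$ where the trace starts is at least the value where it ends, less the total loss. The iterations at which it jumps form a *chain*, meaning a sequence $k_1<\dots<k_r$ with $J_{k_1}\succeq\dots\succeq J_{k_r}$.

**Lemma 3** *Fix $T$ iterations and a cube with $L$ states per side. Let $\Lambda$ be the length of the longest chain among these iterations whose states lie in the cube. Then $\mathbb P\{\Lambda\ge r\}\le e^{-r}$ whenever*
$$r\ge c_1\max\{(TL^d/n^d)^{1/(d+1)},\ T/n^d\}.$$

**Proof** It is enough to consider integer $r\ge1$. Counting the choices of iterations and the nonincreasing sequences in each component gives
$$\mathbb P\{\Lambda\ge r\}\le\binom Tr\binom{L+r-1}r^dn^{-dr}\le\left[\frac{eT}r\left(\frac{2e\max\{L,r\}}{nr}\right)^d\right]^r.$$
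The bracket is at most $e(2e)^d/c_1=1/e$. □

A region receives about $1/p$ samples between two failures, but by Lemma 3 only about $p^{-1/(d+1)}$ of the downward steps accumulate. We turn this into a barrier that $w_k$ is unlikely to cross.

Let $N$ be the power of two in $(n/4,n/2]$, $\iota=(1,\dots,1)$ and $j^0=(n-N+1)\iota$. For $j\succeq j^0$, define the barrier and the deficit by
$$\beta(j)=\frac y{2d}\left[\frac{|j-j^0|+2d\min_r(j_r-j^0_r)}N-d\right],\qquad D_k=\max_{j\succeq j^0}\,[\beta(j)-w_k(j)]^+.$$
We have $\beta\le y$ everywhere, and $\beta\ge y/4$ on the $(N/2)^d$ states $j\succeq j^0+(N/2)\iota$. Therefore,
$$D_k\le y/8\quad\text{implies}\quad E_k.\tag{4}$$

**Lemma 4** *Let $m$ be a power of two with $m_0\le m\le4ym_0n$, and fix $k'\le k''$. Assume that $ym_0/m\le\alpha_k\le4ym_0/m$ for $k'\le k<k''$. Then*
$$\mathbb P\{D_{k''}>D_{k'}+y/\sqrt m\mid\mathcal F_{k'}\}\le c_3m^de^{-\sqrt m}.$$
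*If $k''-k'\ge[m/(2ym_0)]^{d+1}$, then the same bound holds with $D_{k'}$ replaced by zero.*

**Proof** We divide space and time into blocks and show that an exponential moment of the deficit contracts from one time block to the next. Appendix A gives the full argument. □

### 1.2 Lower Bound Proof for Algorithm 1

For Part 1 of Proposition 1, fix $k\le c\,n^{d+1}$. Since the step sizes are nonincreasing, the iterations before $k$ split into three consecutive phases, any of which may be empty.

The first phase consists of the iterations with step size above $4y$. If it is empty, then $D_1=0$ by assumption. Otherwise, with probability at least $p/2^d$, its last iteration $\tau$ has $\xi_\tau=1$ and $J_\tau\preceq j^0$. In this case (P2) gives $D_{\tau+1}=0$. From here on, we condition on the deficit being zero at the end of the first phase.

The second phase consists of the remaining iterations with step size at least $1/n$. We split it into stretches on which the step size lies in $(2ym_0/m,\,4ym_0/m]$, where $m\ge m_0$ is a power of two. Each nonempty stretch has $m\le4ym_0n$. By Lemma 4 and (3), the deficit after this phase is at most $y/16$ with probability at least $19/20$.

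In the third phase, all step sizes are below $1/n$. We apply Lemma 3 with $L=n$, $T\le c\,n^{d+1}$ and $r=n/16$. With probability at least $1-e^{-n/16}\ge19/20$, every chain in this phase is shorter than $n/16$. Every trace then loses at most $y/16$. A trace only moves up in the order, so the deficit grows by at most $y/16$.

Thus $D_k\le y/8$ with conditional probability at least $9/10$, and (4) gives Part 1.

For Part 2, take the power of two $m$ with $ym_0/m\le\alpha<2ym_0/m$. The second statement of Lemma 4 applies to the iterations preceding $k$. It gives $D_k\le y/16$ with probability at least $19/20$, and (4) finishes the proof of Proposition 1.

### 1.3 Upper Bound Proof for Algorithm 1

Let $\Delta_k=Q_k-\tilde Q$, $\theta=\sigma/\alpha$ and $q=\sigma/d$. For $x=(j,a)$, define
$$F_k^+(x)=q^{|j|}e^{\theta\Delta_k(x)},\qquad F_k^-(x)=q^{d(n+1)-|j|}e^{-\theta\Delta_k(x)}.$$
Let $\Phi_k$ be the sum of these $2|\mathcal X|$ terms, and let $\Psi_k=\theta^{-1}\log\Phi_k$. The powers of $q$ lie in $[q^{dn},1]$, so the choice of $\alpha$ gives
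$$\big|\Psi_k-\|\Delta_k\|\big|\le\sigma.\tag{5}$$

We first replace $Q_k(X_k)$ by $z_k$ without projecting. We have $e^t\le1+t+t^2$ for $|t|\le1$ and $\|\Gamma Q_k-\tilde Q\|\le\lambda\|\Delta_k\|$. Given $X_k=x$, the expected increase of $F^\pm_k(x)$ is therefore at most
$$\sigma F_k^\pm(x)\,[\mp\Delta_k(x)+\lambda\|\Delta_k\|+\sigma].$$

The projection then changes each entry by at most $\alpha$. It increases $F^+(x)$ only if it raises entry $x$, and then by at most $\sigma F^+_{k+1}(x)$. There are two cases.

*Case 1* Suppose that $z_k\ge Q_k(X_k)$. Every raised entry has $x\succ X_k$, and (A1) gives $\Delta_{k+1}(x)\le\Delta_k(X_k)+\alpha$. The total increase is at most
$$\sigma e^\sigma[(1-q)^{-d}-1]F_k^+(X_k)\le2\sigma^2F_k^+(X_k).$$

*Case 2* Suppose that $z_k<Q_k(X_k)$. Only the entry $X_k$ can be raised, and only to a value at most $Q_k(x')$ for an immediate predecessor $x'$ of $X_k$. By (A1), the increase is at most $\sigma qF_k^+(x')$.

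Each $x'$ immediately precedes at most $d$ pairs. Averaging over $X_k$, the projection thus adds at most $3\sigma^2\sum_xF_k^+(x)/|\mathcal X|$. The terms $F^-$ are symmetric. With $\pi^\pm(x)=F_k^\pm(x)/\Phi_k$, the inequality $\log t\le t-1$ yields
$$\mathbb E\{\Psi_{k+1}\mid\mathcal F_k\}-\Psi_k\le\frac\alpha{|\mathcal X|}\Big[-\sum_{x,\pm}\pi^\pm(x)\,(\pm\Delta_k(x))+\lambda\|\Delta_k\|+4\sigma\Big].$$

We have $\pm\Delta_k(x)\ge\Psi_k+\theta^{-1}\log\pi^\pm(x)$, and the entropy of $\pi$ is at most $\log(2|\mathcal X|)\le\theta\sigma$. The sum above is therefore at least $\Psi_k-\sigma$. By (5), the bracket is at most $-(1-\lambda)\Psi_k+6\sigma$. Iterating from $\Psi_1\le2$ and using (5) again, we obtain
$$\mathbb E\|\Delta_k\|\le2\exp\{-(1-\lambda)\alpha(k-1)/|\mathcal X|\}+\frac{7\sigma}{1-\lambda}\le\epsilon.$$
Without the projection, the two cases do not arise and we can take $q=1$. This proves Proposition 2.

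## 2 A Rounded Variant of the Q-Learning Algorithm

We now allow any finite partial order and any sampling distribution $\mu>0$. The following algorithm has one integer parameter $m$ and does not need to know $\mu$.

**Algorithm 2**

(1) Start from $Q_1\in\mathcal V$ with values in $\{0,1/m,\dots,1\}$ and repeat the following steps for $k=1,2,\dots$.

(2) Observe $X_k$ and $S_k$, compute $\eta_k$ as in Algorithm 1, and let $v_k=Q_k(X_k)$.

(3) Draw an independent uniform variable $U_k$ on $(0,1)$ and set
$$M_k=v_k+\frac1m\mathbf 1\big(U_k<\eta_k(1-v_k)\big)-\frac1m\mathbf 1\big(U_k>1-(1-\eta_k)v_k\big).$$

(4) Set $Q_{k+1}=\Pi(Q_k,X_k,M_k)$.

The mean of $M_k$ over $U_k$ is $v_k+(\eta_k-v_k)/m$. Algorithm 2 is thus the leveling version of Algorithm 1 with step size $1/m$, except that each step is randomly rounded to $0$ or $\pm1/m$.

We measure how well $\mu$ covers the transitions by the condition of Munos [2003] and Xie and Jiang [2021].

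(A3) We have $P_{js}(a)\le C\mu(s,b)$ for all states $j,s$ and actions $a,b$.

This always holds with $C=1/\mu_{\min}$, where $\mu_{\min}=\min_x\mu(x)$. It holds with $C=6$ for the test problem. We measure the error by
$$\|\Delta\|_C=\max\Big\{\sum_x\nu(x)|\Delta(x)|:\ \nu\text{ is a probability distribution with }\nu\le C\mu\Big\}.$$
This norm is at least the average error under $\mu$, and it equals the max norm when $C=1/\mu_{\min}$.

It also controls the greedy policy. If the initial state distribution obeys the bound in (A3), then so does the state distribution in every period. In each state, the Q-factor of the greedy action exceeds the smallest Q-factor by at most the sum of two errors. Summing over periods, the greedy policy for $Q$ has expected cost within $2\|Q-\tilde Q\|_C/(1-\lambda)$ of the optimum.

The partial order enters our bound only through the probability that two samples are comparable. For $B\subseteq\mathcal X$ and $\tau\in(0,1]$, let
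$$\chi(B)=\sum_{x,x'\in B:\ x\preceq x'}\mu(x)\mu(x'),\qquad\rho(\tau)=\min\{\chi(B)/\mu(B):\mu(B)\ge\tau\}.$$

**Proposition 5** *Assume* (A1)-(A3). *Let $0<\sigma\le(1-\lambda)/4$ and $\rho=\rho(\sigma/(4Cm))$. For every initial point and every $k$, Algorithm 2 satisfies*
$$\mathbb E\|Q_k-\tilde Q\|_C\le\frac1{1-\lambda}\left[10\sigma+\frac{192\,m}{\rho k}+\frac{128\,C}{\sigma\rho}e^{-2m\sigma^2}\right].$$

**Lemma 6** *We always have $\rho(\tau)\ge\mu_{\min}$. If $\mathcal X$ is a union of $W$ totally ordered sets, then $\rho(\tau)\ge\tau/(2W)$. If $\mathcal S=\{1,\dots,n\}^d$ and $\mu$ is uniform, then $\rho(\tau)\ge(\tau/4d)^d/|\mathcal A|^2$.*

**Proof** Each bound comes from counting comparable pairs, as shown in Appendix B. □

With $\sigma=(1-\lambda)\epsilon/30$, the error in Proposition 5 is at most $\epsilon$ once $2m\sigma^2\ge\log(13C/(\sigma^2\rho))$ and $k\ge20m/(\sigma\rho)$. By Lemma 6, we can take $m$ of order $\sigma^{-2}$ up to logarithms. The following iteration counts then suffice, up to logarithms of the displayed quantities.

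| Setting | Iterations |
|---|---|
| Any order and any $\mu$, error in the max norm | $1/(\mu_{\min}\sigma^3)$ |
| Union of $W$ totally ordered sets, any $\mu$ | $CW/\sigma^6$ |
| Grid of fixed dimension $d$, uniform $\mu$ | $\lvert\mathcal A\rvert^2C^d/\sigma^{3d+3}$ |

The first line shows that the extra factor $n$ of Proposition 1 never occurs. The other two lines do not involve the number of states, even through a logarithm. For totally ordered states, we can take $W=|\mathcal A|$. The next three subsections prove Proposition 5.

### 2.1 Order Preserving Property

Rounding retains the order preserving property that Kunnumkal and Topaloglu [2010] use in their convergence proof.

**Lemma 7** *Let $\{Q_k\}$ and $\{\hat Q_k\}$ be two runs of Algorithm 2 with the same variables $(X_k,S_k,U_k)$. If $Q_1\le\hat Q_1$, then $Q_k\le\hat Q_k$ for all $k$.*

**Proof** Suppose that $Q_k\le\hat Q_k$, so that $\eta_k\le\hat\eta_k$ and $v_k\le\hat v_k$. Since (1) is nondecreasing in $Q$ and $M$, it suffices to show $M_k\le\hat M_k$. If $v_k=\hat v_k$, this follows from Step 3. If $v_k<\hat v_k$, it can fail only when the first run steps up and the second steps down. That would require $U_k<\eta_k\le\hat\eta_k<U_k$. □

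### 2.2 Drift over Comparable Pairs

An upward step at $x$ raises exactly those $x'\succeq x$ that have the same value as $x$. For each such pair, a downward step at $x'$ lowers $x$. The two effects carry the same weight $\mu(x)\mu(x')$, and we compare them directly.

Put $\zeta=\sigma/C$, $\theta=2m\sigma$, $\omega=e^{-\theta\sigma}$ and $t_0=4\sigma/(1-\lambda)\le1$. We may assume $\omega\le\zeta/2$, since otherwise the bound in Proposition 5 exceeds one. Define the convex function $\phi(t)=\int_{-\infty}^t\min\{1,e^{\theta r}\}\,dr$. With $\Delta_k=Q_k-\tilde Q$, our potential function is now
$$\Psi_k=\min_{t\ge t_0}\Big\{\zeta t+\sum_x\mu(x)\,\phi(\Delta_k(x)-t)\Big\}.$$
Let $t_k$ be the smallest minimizer.

**Lemma 8** *We have $\|\Delta_k^+\|_C\le t_k+\sigma$ and*
$$\mathbb E\{\Psi_{k+1}\mid\mathcal F_k\}-\Psi_k\le\frac{2\omega}m-\frac{(1-\lambda)\rho\zeta}{32m}\,t_k\,\mathbf 1(t_k>t_0).$$

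**Proof** Let $h(x)=\phi'(\Delta_k(x)-t_k)\in(0,1]$. Optimality of $t_k$ gives
$$\sum_x\mu(x)h(x)\le\zeta,\quad\text{with equality if }t_k>t_0.\tag{6}$$
In particular, $\mu\{\Delta_k\ge t_k\}\le\zeta$. Since $\Delta_k\le1$ and $C\zeta=\sigma$, the first claim follows.

Write $f=\Gamma Q_k$. Using an optimal action in each next state and then (A3), we get
$$f\le\tilde Q+\lambda\|\Delta_k^+\|_C\le\tilde Q+\lambda t_k+\sigma.\tag{7}$$
Let $B=\{x:\Delta_k(x)\ge t_k-\sigma\}$ and $\gamma=(1-\lambda)t_k/2\ge2\sigma$. By (7), we have $f\le Q_k-\gamma$ on $B$. Outside $B$, we have $h\le\omega$.

Let $G^+(x)$ be the increase in $\phi(\Delta_k(x)-t_k)$ when $\Delta_k(x)$ rises by $1/m$. Let $G^-(x)$ be the decrease when it falls by $1/m$. Since $\phi'(t+1/m)\le e^{2\sigma}\phi'(t)$ and $\sigma\le1/4$,
$$G^+\le e^{2\sigma}G^-,\qquad G^+\le2h/m,\qquad G^-\ge h/(2m).$$
Using $t_k$ in place of $t_{k+1}$, the drift of $\Psi_k$ is at most
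$$\sum_v\ \sum_{\substack{x\preceq x'\\Q_k(x)=Q_k(x')=v}}\mu(x)\mu(x')\Big[f(x)(1-v)\,G^+(x')-(1-f(x'))\,v\,G^-(x)\Big].\tag{8}$$

If $x'\notin B$, then the bracket is at most $2\omega/m$. Suppose that $x'\in B$. The two entries have the same value, so (A1) gives $\Delta_k(x)\ge\Delta_k(x')$. Hence $x\in B$, and convexity gives $G^-(x)\ge G^-(x')$. The bracket is then at most
$$\begin{aligned}G^-(x')\big[e^{2\sigma}(v-\gamma)(1-v)-(1-v+\gamma)v\big]&=G^-(x')\big[(e^{2\sigma}-1)(v-\gamma)(1-v)-\gamma\big]\\&\le G^-(x')\,(\sigma-\gamma)\ \le\ -\frac{\gamma\,h(x')}{4m}.\end{aligned}$$
This proves the drift bound when $t_k=t_0$.

Now let $t_k>t_0$. By (6), we have $\sum_{x\in B}\mu(x)h(x)\ge\zeta-\omega\ge\zeta/2$. Put $B_{v,r}=\{x\in B:Q_k(x)=v,\ h(x)>r\}$. Only the $m$ positive values of $v$ occur on $B$, and every set $B'$ satisfies $\chi(B')\ge\rho\,[\mu(B')-\zeta/(4m)]$. Summing over the pairs in (8) with $x'\in B$, we obtain
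$$\sum\mu(x)\mu(x')h(x')\ge\int_0^1\sum_{v>0}\chi(B_{v,r})\,dr\ge\rho\Big[\sum_{x\in B}\mu(x)h(x)-\frac\zeta4\Big]\ge\frac{\rho\zeta}4.$$
Substituting this into (8) gives the drift bound. □

### 2.3 Convergence Proof for Algorithm 2

We have $\Psi_k\ge0$. Since $\omega\le\zeta/2\le1/8$, we have $\theta\ge1$, and taking $t=2$ gives $\Psi_1\le2\zeta+e^{-\theta}/\theta\le3\zeta$. We sum the drift bound in Lemma 8 and use $\|\Delta_i^+\|_C\le t_0+\sigma+t_i\mathbf 1(t_i>t_0)$. For every initial point, this yields
$$\frac1k\sum_{i=1}^k\mathbb E\|\Delta_i^+\|_C\le\frac1{1-\lambda}\left[5\sigma+\frac{96\,m}{\rho k}+\frac{64\,\omega}{\rho\zeta}\right].\tag{9}$$

Let $\{\hat Q_k\}$ be the run that starts from the table of ones. Since $\hat Q_2\le\hat Q_1$, Lemma 7 shows that $\hat Q_{k+1}$ is dominated by a copy of $\hat Q_k$. Thus $\mathbb E\|(\hat Q_k-\tilde Q)^+\|_C$ is nonincreasing in $k$, and so it is bounded by the right side of (9). By Lemma 7 again, the same bound holds for $\mathbb E\|\Delta_k^+\|_C$ from every initial point.

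For the negative part, reverse the order and replace $Q_k$, $\tilde Q$, $\eta_k$ and $U_k$ by one minus themselves. Steps 3 and 4 keep their form. The proof used $\Gamma$ only through (7). The counterpart of (7) is $\Gamma Q_k\ge\tilde Q-\lambda\|\Delta_k^-\|_C$, which follows by using the greedy action for $Q_k$ in each next state. Hence $\mathbb E\|\Delta_k^-\|_C$ obeys the same bound. Adding the two bounds proves Proposition 5.

## 3 Conclusions

The test problem separates the algorithms. For a fixed small average error, Algorithm 1 needs order $n^{d+1}$ iterations, standard Q-learning needs $O(n^d\log n)$, and Algorithm 2 needs a number that is independent of $n$. Neither standard Q-learning nor the Euclidean projection of Kunnumkal and Topaloglu [2008] can match the last bound. With step sizes in $[0,1]$, both change the average of the table by at most $1/|\mathcal X|$ per iteration.

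The lower bound is a worst-case statement with very conservative constants. It is consistent with the earlier convergence theorems and with the gains observed on other problems. It covers deterministic nonincreasing schedules and the rules in Part 2 of Proposition 1, but not every adaptive step size rule. All of our results assume independent sampling, and we do not claim that the exponents of $\sigma$ in Section 2 are optimal. Sampling along a single trajectory is the natural next case to study.

## A Appendix: Proof of Lemma 4

All probabilities are conditional on $\mathcal F_{k'}$. Put $\ell=N/m$ and $u=y/(2dm)$. We have $\ell\ge1/(16ym_0)\ge p^{-1/(d+1)}$. In particular, $\ell$ is an integer, since $N$ and $m$ are powers of two.

We divide $\{j\succeq j^0\}$ into cubic blocks of side $\ell$. Block $i\in\{0,\dots,m-1\}^d$ has lowest corner $j^i=j^0+\ell i$. Let
$$\beta_i=\beta(j^i)/u=|i|+2d\min_ri_r-dm.$$
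Then $\beta_i\le y/u$, $\beta_{i-\iota}=\beta_i-3d$ and $\beta_{i+t}\ge\beta_i+|t|$ for $t\succeq0$. On block $i$, the barrier is at most $u(\beta_i+3d)$. The bounds on the step sizes and the choice of $c$ give
$$\alpha_k/4\ge(K+3d)\,u,\qquad y\alpha_k\le8dm_0yu\le\frac{p^{1/(d+1)}}{10c_2}\,u.\tag{10}$$

Let $\delta=D_{k'}$ for the first statement of the lemma and $\delta=0$ for the second. Define
$$h_k(i)=\frac{w_k(j^i)+\delta}u-\beta_i,\qquad Z_k=\max_i\mathbb E\{e^{-h_k(i)}\}.$$
If a component of $i$ is zero, then $\beta_i\le0$ and $h_k(i)\ge0$ for all $k$.

Now fix $i\succeq\iota$ and a window of iterations $k,\dots,\hat k-1$ with $k'\le k\le\hat k\le k''$. Assume that its length is at most $T=\lceil K(n/\ell)^d/p\rceil$. Call it *full* if its length is $T$.

We first bound the losses in this window. For $r=0,1,\dots$, let $\Lambda_r$ be the length of the longest chain in the window within the cube of side $(r+2)\ell$ and lowest corner $j^{i-\iota}$. Since $T\le2K(n/\ell)^d/p$ and $\ell\ge p^{-1/(d+1)}$, the threshold in Lemma 3 is at most $c_2(r+1)p^{-1/(d+1)}$. Let
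$$Y=\sup_r\,[\Lambda_r-c_2(r+1)p^{-1/(d+1)}]^+,\qquad R=(1+Y)/10.$$
A union bound gives $\mathbb P\{Y>s\}\le e^{-s}$ for $s\ge0$, so that $\mathbb E\{e^{2R}\}\le2$. By (10), a trace that stays in the $r$th cube loses at most $u(R+r/2)$.

Trace $j^i$ from time $\hat k$ back to time $k$. It ends in some block $i+t$ with $t\succeq0$, and it stays in the cube with $r=|t|$. Therefore,
$$h_{\hat k}(i)\ge h_k(i+t)+|t|/2-R.\tag{11}$$

Let $H$ be the event that the window contains an iteration $\tau$ with $\xi_\tau=1$ and $J_\tau$ in block $i-\iota$. For a full window, $\mathbb P\{H^c\}\le e^{-K}$.

Suppose that $H$ occurs and $|t|<K$. At time $\tau+1$, the trace is at a state $j\succeq j^i\succeq J_\tau\succeq j^{i-\iota}$. By (P2) and (10),
$$w_{\hat k}(j^i)\ge\min\{y,\ w_\tau(j^{i-\iota})+(K+3d)u\}-u(R+K/2).$$
We next trace $j^{i-\iota}$ from time $\tau$ back to time $k$. It ends in some block $i-\iota+t'$ with $t'\succeq0$ and loses at most $u(R+|t'|/2)$. Since $\beta_{i-\iota+t'}\ge\beta_i-3d+|t'|$, we obtain
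$$h_{\hat k}(i)\ge\min\{-R-K/2,\ \ h_k(i-\iota+t')+|t'|/2+K/2-2R\}.\tag{12}$$

We use (12) when it applies and (11) otherwise. With sums over all $t\succeq0$ that give valid block indices,
$$\begin{aligned}e^{-h_{\hat k}(i)}\le e^{R+K/2}&+\sum_t[\mathbf 1(H^c)+\mathbf 1(|t|\ge K)]\,e^{R-|t|/2}\,e^{-h_k(i+t)}\\&+\sum_te^{2R-K/2-|t|/2}\,e^{-h_k(i-\iota+t)}.\end{aligned}$$
Both $R$ and $H$ depend only on the pairs $(J_\tau,\xi_\tau)$ in the window, so they are independent of $h_k$. The Cauchy-Schwarz inequality gives $\mathbb E\{e^R\mathbf 1(H^c)\}\le2e^{-K/2}$ for a full window. Also,
$$\sum_te^{-|t|/2}\le3^d,\qquad\sum_{|t|\ge K}e^{-|t|/2}\le5^de^{-K/4}.$$
Since $6\cdot5^de^{-K/4}\le1/2$, a full window satisfies
$$Z_{k+T}\le2e^{K/2}+Z_k/2.$$
For a shorter window, (11) alone gives $Z_{\hat k}\le\max\{1,\,2\cdot3^dZ_k\}$.

Split the iterations $k',\dots,k''-1$ into $b$ full windows and one shorter window. Then
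$$Z_{k''}\le2\cdot3^d\,(4e^{K/2}+2^{-b}Z_{k'}).$$
For the first statement, $Z_{k'}\le1$. For the second, $Z_{k'}\le e^{2dm}$, and $b\ge3dm$ because
$$3dmT\le102\,d^2\,4^dm^{d+1}/p\le[m/(2ym_0)]^{d+1}$$
by the choice of $c$. In both cases $2^{-b}Z_{k'}\le1$, so that $Z_{k''}\le c_3$.

By Markov's inequality and a union bound, with probability at least $1-c_3m^de^{-\sqrt m}$ we have $h_{k''}(i)\ge-\sqrt m$ for all $i$. On this event, monotonicity of $w_{k''}$ gives
$$D_{k''}\le\delta+u(\sqrt m+3d)\le\delta+y/\sqrt m.\qquad\square$$

## B Appendix: Proof of Lemma 6

The pairs with $x=x'$ give $\chi(B)\ge\mu_{\min}\,\mu(B)$. If $B$ is partitioned into totally ordered sets $B_1,\dots,B_W$, then $\chi(B)\ge\frac12\sum_i\mu(B_i)^2\ge\mu(B)^2/(2W)$. This proves the first two bounds.

For the grid, choose an action whose section of $B$ contains a fraction $b\ge\mu(B)$ of the states. Represent each state by a cell of side $1/n$ in $[0,1]^d$, so that this section becomes a set $B'$ of volume $b$. If two points are ordered, then so are their states.

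Divide $[0,1]^d$ into cubes of side $1/r$, where $r=\lceil2d/b\rceil\le4d/b$. Group cubes that differ by a multiple of $\iota/r$ into a diagonal. There are at most $dr^{d-1}$ diagonals, and points in different cubes of one diagonal are comparable.

Draw two independent uniform points. By the Cauchy-Schwarz inequality, they lie in $B'$ and on a common diagonal with probability at least $b^2/(dr^{d-1})$. They lie in $B'$ and in a common cube with probability at most $b/r^d\le b^2/(2dr^{d-1})$. By symmetry between the two points,
$$|\mathcal A|^2\,\chi(B)\ge\frac{b^2}{4dr^{d-1}}\ge b\Big(\frac b{4d}\Big)^d.$$
Since $b\ge\mu(B)\ge\tau$, the third bound follows. □
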